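\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LL}{\mathscr L}

\begin{document}
\title{On the preconditioned AOR method with optimal parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonsingular M-matrices with unit diagonal, the preconditioners
$P=I+(-\alpha_{ij}a_{ij})$ with $\alpha_{ii}=0$ and $0\le\alpha_{ij}\le1$ are known never to slow
down the AOR method while its parameters lie in $[0,1]$. We ask what happens when both methods use
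their best real parameters. For a Stieltjes matrix with Jacobi spectral radius $1-\varepsilon$, the
unpreconditioned method has convergence factor at most $1-\sqrt\varepsilon$. For every order
$n\ge7$ we determine all fixed arrays $(\alpha_{ij})$ that keep this square-root gain for all
Stieltjes matrices. They form three explicit families. For every other array there are Stieltjes
matrices on which the best preconditioned factor is $1-\Theta(\varepsilon)$. The only triangular
arrays that keep the gain consist of a constant first or last column. The same loss occurs for the
preconditioners $I+S$, $I+L$ and $I+U$ on naturally ordered five-point diffusion matrices with
continuous, nonconstant anisotropy.
\end{abstract}

\section{Introduction}

Let
\[
Ax=b,\qquad A=(a_{ij})\in\mathbb R^{n\times n},
\]
be a nonsingular linear system. Write $A=D-L-U$, where the diagonal part $D$ is nonsingular and
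$-L$, $-U$ are the strictly lower and strictly upper triangular parts. The AOR method of Hadjidimos
\cite{Ha78} has two real parameters $\gamma,\omega$ and the iteration matrix
\begin{equation}\label{aor}
\LL_{\gamma,\omega}(A)=I-\omega K_\gamma(A),\qquad K_\gamma(A)=(D-\gamma L)^{-1}A .
\end{equation}
It contains the SOR method ($\gamma=\omega$), the Gauss--Seidel method ($\gamma=\omega=1$) and the
Jacobi method ($\gamma=0$, $\omega=1$). We put
\[
\mu(A)=\rho(\LL_{0,1}(A)),\qquad
\gap(A)=1-\inf_{\gamma,\omega\in\mathbb R}\rho(\LL_{\gamma,\omega}(A)).
\]
When the gap is small, the asymptotic number of iterations per digit is proportional to its reciprocal.

Suppose that $D=I$. A much studied way to speed up the iteration is to apply it to $PAx=Pb$, where
\begin{equation}\label{prec}
P=I+Q,\qquad Q=(-\alpha_{ij}a_{ij}),\qquad \alpha_{ii}=0,\quad 0\le\alpha_{ij}\le1 .
\end{equation}
The nonzero $\alpha_{ij}$ have been placed in one column \cite{Mi87,HNT03}, on the superdiagonal
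\cite{GJS91,KKNU97}, in a corner \cite{EMT01}, and in general positions \cite{NT06,WS09,SHB11}.
With ones on the superdiagonal, $P$ is usually written $I+S$. Song \cite{So20} treats $34$ classes
$Q_1,\dots,Q_{34}$, of which \eqref{prec} belongs to $Q_2$, and proves comparison theorems that
contain most earlier ones. For a nonsingular M-matrix they give
$\rho(\LL_{\gamma,\omega}(PA))\le\rho(\LL_{\gamma,\omega}(A))$, often strictly, provided that
$0\le\gamma\le1$ and $0<\omega\le1$.

This range contains no overrelaxation. By the theorems of Young \cite{Yo54} and Kahan \cite{Ka58},
overrelaxation gives $\gap(A)\ge\sqrt{1-\mu(A)}$ for every Stieltjes matrix. A user of the AOR method
therefore needs to compare $\gap(PA)$ with $\gap(A)$. \emph{Which of the preconditioners
\eqref{prec} keep the square root?} We have not found this question in the literature. The closest
results known to us are Kahan's theorem, Varga's study of orderings \cite{Va59}, and the work of
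Nichols and Fox \cite{NF69}, who showed that SOR gains nothing for some orderings of $p$-cyclic
matrices. In general $PA$ is neither symmetric nor cyclic, and there are two parameters to control.

In this paper we answer the question for all $n\ge7$ and all arrays $(\alpha_{ij})$ in \eqref{prec}
that are fixed independently of $A$. Three explicit families keep the square root for every Stieltjes
matrix, with an absolute constant (Theorem \ref{suff}). For every other array there are Stieltjes
matrices on which $\gap(PA)$ has only the order $1-\mu(A)$ (Theorem \ref{main}). On these matrices
the preconditioner squares the order of the iteration count, whatever $\gamma$ and $\omega$ are.
Theorem \ref{pde} proves the same loss for five-point matrices with nonconstant anisotropy, when
$\alpha_{ij}$ depends only on the direction from $i$ to $j$ and is not symmetric.

Section \ref{se2} proves lower and upper bounds for the gap. Section \ref{se3} applies them to
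general, triangular and combination preconditioners and to five-point matrices. Section \ref{se4}
summarizes the results and says what remains open.

\section{Some concepts and lemmas}\label{se2}

Inequalities between matrices are entrywise, and $x\gg0$ means that all entries of $x$ are positive.
An L-matrix has positive diagonal entries and nonpositive off-diagonal entries. An L-matrix $B$ is a
nonsingular M-matrix if and only if $\mu(B)<1$. A Stieltjes matrix is a symmetric nonsingular
M-matrix. We use the Perron--Frobenius theory freely \cite{Va00}. In particular, for $T\ge0$ and
$r>\rho(T)$ there is $x\gg0$ with $Tx\le rx$, and conversely such an $x$ implies $\rho(T)\le r$.

For an L-matrix $B=D-L-U$, the eigenvalues of $K_\gamma(B)$ are the roots $\theta$ of
\begin{equation}\label{pencil}
\det[(1-\theta)D-(1-\gamma\theta)L-U]=0 .
\end{equation}

\begin{lemma}[Kahan \cite{Ka58}; see {\cite[Section 4.4]{Va00}}]\label{kahan}
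Let $A$ be a Stieltjes matrix, $\mu=\mu(A)$ and $\omega_b=2/(1+\sqrt{1-\mu^2})$. Then
$\rho(\LL_{\omega_b,\omega_b}(A))\le\sqrt{\omega_b-1}$.
\end{lemma}

The lemma is usually stated for irreducible matrices and extends by continuity. Since
$\sqrt{\omega_b-1}=\mu/(1+\sqrt{1-\mu^2})\le1-\sqrt{1-\mu}$, it gives
\begin{equation}\label{root}
\gap(A)\ge\sqrt{1-\mu(A)} .
\end{equation}

\begin{lemma}\label{inv}
The spectrum of $\LL_{\gamma,\omega}(B)$ is unchanged if the rows of the L-matrix $B$ are multiplied
by positive numbers, or if the indices are shifted cyclically.
\end{lemma}

\begin{proof}
Row scaling does not change $K_\gamma(B)$. Let $\lambda=1-\gamma\theta\ne0$. In \eqref{pencil},
multiply the first row by $\lambda$, divide the first column by $\lambda$, and move both to the last
place. This gives \eqref{pencil} for the ordering $2,\dots,n,1$.
\end{proof}

We need a version of \eqref{root} for certain nonsymmetric matrices.

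\begin{lemma}\label{pos}
Let
\begin{equation}\label{form}
B=\begin{pmatrix}I&-G\\-H&D_2-L_2-L_2^T\end{pmatrix}
\end{equation}
be an L-matrix, where $D_2$ is diagonal, $L_2$ is strictly lower triangular and $HG$ is symmetric.
The first block row and column may be absent. If $\mu(B)\le1-\varepsilon$ with $0<\varepsilon\le1$,
then $\gap(B)\ge\sqrt\varepsilon/2304$.
\end{lemma}

\begin{proof}
Put $\delta=\sqrt\varepsilon/4$, $\gamma=2-\delta$ and $k=1-\delta$. We shall show that every
eigenvalue $\theta$ of $K_\gamma(B)$ satisfies
\begin{equation}\label{goal}
\re(1/\theta)\ge1/6,\qquad \re\theta\ge\delta/48 .
\end{equation}
Then $|1-\theta/6|^2\le1-\re\theta/6\le1-\sqrt\varepsilon/1152$, and $\omega=1/6$ gives the lemma.

As $B$ is nonsingular, we can write $\theta=1/(1+\zeta)$. If $|\zeta|^2<2/3$, then
$\re(1/\theta)>1/6$ and $\re\theta>1/2$. So let $|\zeta|^2\ge2/3$.

An eigenvector $(x_1,x_2)$ satisfies $x_1=Gx_2/(1-\theta)$, so we may assume $x_2^*D_2x_2=1$. Put
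$l=x_2^*L_2x_2=(p+iq)/2$ and $\nu=x_2^*HGx_2$, with $p,q,\nu$ real. The second block equation gives
\[
(1-\theta)-(1-\gamma\theta)l-\bar l-\nu\,\frac{1-\gamma\theta}{1-\theta}=0 .
\]
With $a=1-p-\nu$ and $b=p/2+\nu$, division by $\theta$ turns this into
\begin{equation}\label{scalar}
a\zeta+k\nu/\zeta=\delta b-i\gamma q/2 .
\end{equation}

For $1-\varepsilon<r<1$ choose $(v_1,v_2)\gg0$ with $Gv_2\le rv_1$ and
$Hv_1+(L_2+L_2^T)v_2\le rD_2v_2$. The matrix $T=HG+L_2+L_2^T$ is symmetric and nonnegative, and
$Tv_2\le rD_2v_2$. Hence $\rho(D_2^{-1/2}TD_2^{-1/2})\le1-\varepsilon$ and
\[
\sqrt{p^2+q^2}+|\nu|\le|x_2|^TT|x_2|\le1-\varepsilon .
\]
It follows that $a\ge\varepsilon$, $\nu\ge-a/2$, $|b|\le1$, and
\[
b=\frac{1-a+\nu}2\ge\frac12-\frac{3a}4,\qquad q^2\le(1-|\nu|)^2-p^2\le2a .
\]

Taking moduli in \eqref{scalar} gives $a|\zeta|^2\le1+(\frac14+\sqrt2)\sqrt a\,|\zeta|$, so
$a|\zeta|^2\le5$. Taking real parts gives
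\[
\re\zeta=\frac{\delta b}{a+k\nu|\zeta|^{-2}},
\]
where the denominator is at least $a/4$. Thus $\re\zeta\ge-3\delta\ge-3/4$, which proves the first
part of \eqref{goal}.

For the second part use $\re\theta\ge(1+\re\zeta)/(2+2|\zeta|^2)$. If $a\ge1/3$, then
$|\zeta|^2\le15$ and $\re\theta\ge1/128\ge\delta/48$. If $a<1/3$, then $b\ge1/4$ and
$\re\zeta\ge\delta|\zeta|^2/24$, so again $\re\theta\ge\delta/48$.
\end{proof}

Our upper bounds use the Perron root of a weighted sum of $L$ and $U$, a device that goes back to
Kahan \cite{Ka58} and Varga \cite{Va59}.

\begin{definition}
Let $0\le\ell\le1$ and $\eta>0$. A nonsingular M-matrix $B=D-L-U$ \emph{has the bound}
$(\ell,\eta)$ if
\[
f(\lambda):=\rho\big(D^{-1}(\lambda L+U)\big)\ge e^{-\eta}\lambda^\ell\qquad\text{for all }\lambda>0 .
\]
\end{definition}

\begin{lemma}\label{one}
Let $B$ have the bound $(\ell,\eta)$, and put $\Gamma=\max\{1,|\gamma|\}$. Suppose that
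$0<\delta\le1$, $\eta\le\delta^2/4$ and $|1-\gamma\ell|\ge\delta\Gamma$. If
$\rho(\LL_{\gamma,\omega}(B))<1$, then
\[
\omega(1-\gamma\ell)>0\qquad\text{and}\qquad 1-\rho(\LL_{\gamma,\omega}(B))\le8\eta/\delta^2 .
\]
\end{lemma}

\begin{proof}
We may assume $D=I$. For real $\theta$ with $\gamma\theta\le1$ let
$\chi(\theta)=f(1-\gamma\theta)-(1-\theta)$, where $f(0)=\rho(U)=0$. This function is continuous,
$\chi(0)<0$, and by \eqref{pencil} its zeros are eigenvalues of $K_\gamma$.

Let $s=\sgn(1-\gamma\ell)$ and $\theta=sx/\Gamma$ with $0<x\le1/2$. Since $\log(1+y)\ge y-y^2$ for
$|y|\le1/2$,
\[
\log f(1-\gamma\theta)-\log(1-\theta)\ge-\eta+(1-\gamma\ell)\theta-x^2\ge-\eta+\delta x-x^2 .
\]
The right side is nonnegative at $x=2\eta/\delta$ and at $x=\delta/2$. The first value shows that
$K_\gamma$ has a real eigenvalue $\theta_1$ of sign $s$ with $|\theta_1|\le2\eta/(\delta\Gamma)$.

We claim that $\rho(K_\gamma)\ge\delta/(2\Gamma)$. First let $\gamma\ge1$. We know that
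$\chi(s\delta/(2\gamma))\ge0$. Also $\chi(1/\gamma)=1/\gamma-1\le0$, and $\chi(\theta)\to-\infty$ as
$\theta\to-\infty$, because $f(\lambda)/\lambda\to\rho(L)=0$. For either sign $s$ there is therefore
a zero of modulus at least $\delta/(2\gamma)$.

Now let $\gamma<1$. Then even $\rho(K_\gamma)\ge1$. For $\gamma=0$ this follows from
$\operatorname{tr}K_0=n$. Otherwise the eigenvalues satisfy
\[
\prod_j(1-\gamma\theta_j)=\det(I-\gamma K_\gamma)=\det((1-\gamma)I+\gamma U)=(1-\gamma)^n .
\]
If all $|\theta_j|<1$, every factor would have modulus above $1-\gamma$ when $\gamma>0$, and below
$1-\gamma$ when $\gamma<0$. This proves the claim.

By \eqref{aor}, convergence implies $\omega\theta_1>0$ and
$|\omega|<2/\rho(K_\gamma)\le4\Gamma/\delta$. Hence
$\rho(\LL_{\gamma,\omega})\ge1-|\omega\theta_1|\ge1-8\eta/\delta^2$.
\end{proof}

\begin{lemma}\label{neg}
Let $B$ be a nonsingular M-matrix.
\begin{itemize}
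\item[(i)] If $B$ has the bounds $(\ell_1,\eta)$ and $(\ell_2,\eta)$ with $\ell_1<\ell_2$, then
$\gap(B)\le32\eta/(\ell_2-\ell_1)^2$.
\item[(ii)] If $B$ has the bounds $(\ell_j,\eta_j)$, $j=0,1,2$, where
$\ell_1+2\delta\le\ell_0\le\ell_2-2\delta$ and $\eta_1,\eta_2\le\delta^2/4$ for some $\delta>0$,
then $\gap(B)\le8\eta_0/\delta^2$.
\item[(iii)] If $B$ has the bound $(\ell,\eta)$ with $\ell<1/2$, then
$1-\rho(\LL_{\omega,\omega}(B))\le8\eta/(\frac12-\ell)^2$ for every real $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Only convergent iterations matter. The inequality $1-\rho\le8\eta/\delta^2$ is trivial when
$\eta>\delta^2/4$, so for this conclusion of Lemma \ref{one} we need not check the size of $\eta$.

(i) Take $\delta=(\ell_2-\ell_1)/2$. If $|\gamma|\le1$, then $1-\gamma\ell_1\ge1-\ell_1\ge\delta$.
If $|\gamma|>1$, one of the two numbers $|1-\gamma\ell_j|$ is at least $\delta|\gamma|$.

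(ii) It suffices to exclude $|1-\gamma\ell_0|<\delta\Gamma$. Since $2\delta\le\ell_0\le1-2\delta$,
this inequality forces $\gamma>1$. Then $1-\gamma\ell_1>\delta\Gamma$ and
$1-\gamma\ell_2<-\delta\Gamma$, and Lemma \ref{one} gives both $\omega>0$ and $\omega<0$.

(iii) Since $\det\LL_{\omega,\omega}=(1-\omega)^n$, convergence requires $0<\omega<2$. In this range
$1-\omega\ell\ge(\frac12-\ell)\max\{1,\omega\}$.
\end{proof}

\section{Preconditioned AOR method and comparison of optimal rates}\label{se3}

In this section $A=I-J$ is a Stieltjes matrix with unit diagonal, so $\mu(A)=\rho(J)$. The array
$\alpha=(\alpha_{ij})$ is as in \eqref{prec} and does not depend on $A$. With $\circ$ for the
entrywise product,
\begin{equation}\label{Y}
P=I+\alpha\circ J,\qquad PA=I-Y,\qquad
Y_{uw}=(1-\alpha_{uw})J_{uw}+\sum_v\alpha_{uv}J_{uv}J_{vw} .
\end{equation}
We need only the Jacobi case of the known comparison theorem.

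\begin{lemma}[{\cite[Theorem 2.7]{WS09}, \cite[Corollary 3.10]{So20}}]\label{known}
The matrix $PA$ is a nonsingular M-matrix and $\mu(PA)\le\mu(A)$. In particular,
$\gap(PA)\ge1-\mu(A)$.
\end{lemma}

We consider two mutually exclusive properties of $\alpha$. Both should be compared with \eqref{root}.

\medskip\noindent
{\bf Property A} (the square root is kept). {\it Every Stieltjes matrix $A$ of order $n$ with unit
diagonal satisfies
\[
\gap(PA)\ge\sqrt{1-\mu(A)}\,/\,2304 .
\]}

\noindent
{\bf Property B} (the square root is lost). {\it There are a symmetric matrix $J_0$ with zero
diagonal, positive off-diagonal entries and $\rho(J_0)=1$, and a constant $M$, such that
$A=I-(1-\varepsilon)J_0$ satisfies
\[
\varepsilon\le\gap(PA)\le M\varepsilon\qquad\text{for all sufficiently small }\varepsilon>0 .
\]}

By Lemma \ref{known}, Property B describes the largest possible loss of order.

\subsection{General preconditioners}

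We call the pairs $\{1,2\},\dots,\{n-1,n\},\{n,1\}$ \emph{consecutive}.

\begin{definition}\label{types}
The array $\alpha$ is
\begin{itemize}
\item of \emph{type I} if there is $s\in[0,1]^n$ with $\alpha_{ij}s_i=1-s_j$ for all $i\ne j$;
\item of \emph{type II} if there are a consecutive pair $\{i,j\}$ and $t,t'\in[0,1]$ such that
$\alpha_{ij}=\alpha_{ji}=1$, $\alpha_{ki}=t$ and $\alpha_{kj}=t'$ for all $k\ne i,j$, and all other
entries vanish;
\item of \emph{type III} if $\alpha_{ij}=\alpha_{ji}=1$ on some disjoint consecutive pairs $\{i,j\}$,
and all other entries vanish.
\end{itemize}
\end{definition}

For example, $Q=t(L+U)$ is of type I, with $s_i=1/(1+t)$.

\begin{theorem}\label{suff}
Let $n\ge3$. If $\alpha$ is of type I, II or III, then Property A holds.
\end{theorem}

\begin{proof}
By Lemmas \ref{pos} and \ref{known}, it suffices to bring $PA$ to the form \eqref{form} without
changing the spectra of its AOR matrices. We use Lemma \ref{inv} without further mention.

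\emph{Type I.} Let $\Sigma=\diag(s)$. Then $\Sigma P=\Sigma+J(I-\Sigma)=I-A(I-\Sigma)$, so
\[
\Sigma PA=A-A(I-\Sigma)A
\]
is symmetric. If $s\gg0$, we are done. Otherwise we may assume $s_1=0$, which forces $s_j=1$ for
$j>1$. The symmetry now shows that the first column of $PA$ vanishes off the diagonal and that the
trailing block of $PA$ is symmetric. Scaling the first row gives \eqref{form} with $H=0$.

\emph{Type II.} We may assume that $(i,j)=(1,2)$. Write
\[
A=\begin{pmatrix}A_{11}&-R\\-R^T&A_{22}\end{pmatrix},\qquad T=\diag(t,t').
\]
The leading $2\times2$ block of $P$ is $(1-a_{12}^2)A_{11}^{-1}$. After scaling the first two rows,
$PA$ has the form \eqref{form} with $G=A_{11}^{-1}R$, $H=R^T(I-TA_{11})$ and the symmetric trailing
block $A_{22}-R^TTR$. The product $HG=R^T(A_{11}^{-1}-T)R$ is symmetric.

\emph{Type III.} We may assume that $\{n,1\}$ is not one of the pairs. Partition the indices into the
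pairs and singletons, and write $A=E-L_b-L_b^T$ with $E$ block diagonal and $L_b\ge0$ strictly block
lower triangular. Up to row scaling, $PA=E^{-1}A$. Conjugation by $E^{1/2}$ maps its diagonal, lower
and upper parts to those of the symmetric matrix $E^{-1/2}AE^{-1/2}$. This is an L-matrix, because
$E^{-1/2}\ge0$ by the binomial series.
\end{proof}

For the converse we follow the random walk associated with $PA$ and measure the fraction of its
moves that go to a smaller index.

A \emph{network} on a set $V\subseteq\{1,\dots,n\}$, $|V|\ge3$, is a symmetric nonnegative matrix
$C=(c_{uv})_{u,v\in V}$ with zero diagonal and a connected graph. It is \emph{complete} if $c_{uv}>0$
for all $u\ne v$. Put $\pi_u=\sum_vc_{uv}$ and $W_{uv}=c_{uv}/\pi_u$. For $z\in\mathbb R^V$ let
\[
r_{uv}=z_v+\alpha_{uv}z_u-1,\qquad g_{uv}=c_{uv}r_{uv} .
\]
A vector $z\in[0,1]^V$ is \emph{balanced} if $\sum_ug_{uv}=0$ for all $v$, that is, if
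\begin{equation}\label{bal}
z_v=1-\sum_uW_{vu}\alpha_{uv}z_u,\qquad v\in V .
\end{equation}
The right side maps the cube into itself, so a balanced vector exists by Brouwer's theorem. It is
unique if the graph contains a triangle. Indeed, let $e$ be the difference of two solutions. If
$|e_v|$ is maximal and nonzero, then $e_u=-e_v$ at all neighbours $u$ of $v$. This propagates and
makes the graph bipartite.

For a balanced $z$ define
\begin{gather*}
X_{uw}=(1-\alpha_{uw})W_{uw}+\sum_v\alpha_{uv}W_{uv}W_{vw},\qquad y_u=\pi_uz_u,\qquad F_{uw}=y_uX_{uw},\\
m=\sum_{u\ne w}F_{uw},\qquad \Phi=\sum_{u,w}F_{uw}\sgn(u-w).
\end{gather*}
The matrix $X$ is stochastic and $I-X=(I+\alpha\circ W)(I-W)$. Equation \eqref{bal} says that
$y^T(I+\alpha\circ W)=\pi^T$, and $\pi^TW=\pi^T$. Hence $y^TX=y^T$, so each row sum of $F$ equals the
corresponding column sum.

If every vertex has at least two neighbours, then all $X_{uu}<1$. Since $z\ne0$, we have $m>0$ and
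can define
\[
\ell=\frac1m\sum_{u>w}F_{uw}=\frac12+\frac{\Phi}{2m} .
\]
For a complete network this number depends only on $C$, and we write $\ell(C)$. Finally, let
$\hat C=(c_{uv}/\sqrt{\pi_u\pi_v})$. It is symmetric and similar to $W$, so $\rho(\hat C)=1$.

\begin{lemma}\label{link}
Let $C$ be a network on $V$ in which every vertex has at least two neighbours, and let $z$ be
balanced. Suppose that $J_{uv}\ge\kappa\hat C_{uv}$ for $u,v\in V$, where $0<\kappa<1$. Then $PA$ has
the bound $(\ell,\eta)$ with
\[
\eta=(\kappa^{-2}-1)\,m^{-1}\sum_{u\in V}\pi_u .
\]
\end{lemma}

\begin{proof}
We use the convexity argument behind the variational formula of Donsker and Varadhan \cite{DV75}.
By \eqref{Y}, $Y_{uw}\ge\kappa^2X_{uw}\sqrt{\pi_u/\pi_w}$ on $V$. Write $PA=D'-L'-U'$. For
$r>f(\lambda)$ choose $x\gg0$ with $(\lambda L'+U')x\le rD'x$. Put $\xi_u=x_u/\sqrt{\pi_u}$ and
$d_u=1-X_{uu}$, and let $[u>w]$ be $1$ if $u>w$ and $0$ otherwise. Since
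$D'_{uu}\le1-\kappa^2X_{uu}$, for $u\in V$ we have
\[
r\ge\Big(1+\frac{\kappa^{-2}-1}{d_u}\Big)^{-1}\sum_{w\ne u}\frac{X_{uw}}{d_u}\,\lambda^{[u>w]}\frac{\xi_w}{\xi_u}.
\]
The weights $X_{uw}/d_u$ add up to $1$, so the concavity of the logarithm gives
\[
d_u\log r\ge-(\kappa^{-2}-1)+\sum_{w\ne u}X_{uw}\big([u>w]\log\lambda+\log\xi_w-\log\xi_u\big).
\]
Multiply by $y_u\le\pi_u$ and sum over $u$. The terms in $\xi$ cancel, because the row and column
sums of $F$ agree. Division by $m=\sum_uy_ud_u$ gives $\log r\ge-\eta+\ell\log\lambda$.
\end{proof}

Let $\sigma(u,v,w)=\sgn(v-u)+\sgn(w-v)+\sgn(u-w)$. This function is invariant under cyclic
permutations, changes sign under transpositions, and equals $\pm1$ on distinct indices.

\begin{lemma}\label{formula}
For every network and every balanced vector,
\begin{equation}\label{Phi}
\Phi=\sum_v\Phi_v,\qquad \Phi_v=\sum_{u,w}g_{uv}W_{vw}\,\sigma(u,v,w).
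\end{equation}
If $u$ is the only neighbour of $v$, then $g_{uv}=0$ and $\Phi_v=0$. If $v$ has exactly two
neighbours $u,w$, then $\Phi_v=g_{uv}\sigma(u,v,w)$.
\end{lemma}

\begin{proof}
In the two-step terms of $\Phi$ substitute $\sgn(u-w)=\sigma(u,v,w)+\sgn(u-v)+\sgn(v-w)$. Since
$\sum_uy_u\alpha_{uv}W_{uv}=\pi_v-y_v$, the terms without $\sigma$ add up to
$\sum_{u,v}c_{uv}\sgn(u-v)=0$. Hence
\[
\Phi=\sum_{u,v,w}c_{uv}\alpha_{uv}z_uW_{vw}\sigma(u,v,w).
\]
For each $v$ we have $\sum_{u,w}c_{uv}W_{vw}\sigma(u,v,w)=0$ by antisymmetry in $u,w$. We may
therefore add $z_v-1$ to $\alpha_{uv}z_u$, which gives \eqref{Phi}. The last two assertions follow
from $\sum_ug_{uv}=0$ and $\sum_wW_{vw}=1$.
\end{proof}

The next lemma is the main step of the classification.

\begin{lemma}\label{rigid}
Let $n\ge7$. Suppose that $\ell(C')=\ell(C'')$ for any two complete networks on disjoint sets. Then
$\alpha$ is of type I, II or III.
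\end{lemma}

\begin{proof}
Call a pair $\{u,v\}$ \emph{double} if $\alpha_{uv}=\alpha_{vu}=1$, and \emph{simple} otherwise. Call
$z$ \emph{exact} on $\{u,v\}$ if $r_{uv}=r_{vu}=0$, and exact on a triple if it is exact on its three
pairs. On a double pair, $r_{uv}=r_{vu}$ and exactness means $z_u+z_v=1$. On a simple pair, exactness
determines $z_u$ and $z_v$, with
\begin{equation}\label{sv}
z_v=\frac{1-\alpha_{uv}}{1-\alpha_{uv}\alpha_{vu}}\in[0,1].
\end{equation}
Type I means that some $s\in[0,1]^n$ is exact on all pairs.

\smallskip
\emph{Step 1. Every network on three or four vertices has a balanced vector with $\Phi=0$.}

Since $n\ge7$, every set of at most four indices is disjoint from some triple. In particular, two
triples with two common elements are both disjoint from a third. Hence $\ell$ takes a single value
$\ell_*$ on all complete networks with three or four vertices.

We choose a triple $\{u,v,o\}$ and weights depending on $\tau\downarrow0$. If some pair has
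$\alpha_{uv},\alpha_{vu}<1$, take any $o$, $c_{uv}=1$ and $c_{uo}=c_{vo}=\tau$. Otherwise $\alpha$
has at least $n(n-1)/2>n$ entries equal to $1$, so some column contains two of them, say
$\alpha_{uo}=\alpha_{vo}=1$. Then take $c_{uv}=\tau$ and $c_{uo}=c_{vo}=1$.

In both cases $X_{uo},X_{vo}=O(\tau)$, while $X_{uv}$ and $X_{vu}$ stay away from zero. Thus
$F_{ou}+F_{ov}=F_{uo}+F_{vo}=O(\tau m)$ and $F_{uv}-F_{vu}=F_{ou}-F_{uo}=O(\tau m)$. It follows that
$\ell_*=1/2$, so $\Phi=0$ for complete networks on three or four vertices. Any network is a limit of
complete ones, and the assertion follows from the compactness of the cube.

In the rest of the proof, $z$ always denotes a balanced vector with $\Phi=0$.

\smallskip
\emph{Step 2. Let $V_0$ be the set of indices that lie in a simple pair. There is
$s\in[0,1]^{V_0}$ that is exact on every simple pair.}

On a path $u-v-w$ we have $g_{vu}=g_{vw}=0$, $g_{wv}=-g_{uv}$ and $\Phi=\pm g_{uv}$. So $z$ is exact
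on both edges. Therefore the value \eqref{sv} is the same for all simple pairs containing $v$, and
we call it $s_v$.

\smallskip
\emph{Step 3. Let $\{i,j\}$ be double and $k\ne i,j$. Then either $\alpha_{ik}=\alpha_{jk}=0$, or some
vector is exact on $\{i,j,k\}$.}

Take a complete network on this triple. Balance gives $g_{ki}=g_{kj}=-g_{ij}$ and $g_{jk}=-g_{ik}$.
Also $\Phi=\pm(g_{ik}+g_{kj}+g_{ji})=\pm g_{ik}$. Hence
\[
r_{ik}=r_{jk}=0,\qquad (r_{ki},r_{kj},r_{ij})=g_{ki}\,(1/c_{ik},\,1/c_{jk},\,-1/c_{ij}).
\]
If $\alpha_{ik}$ and $\alpha_{jk}$ are not both zero, the equations $r_{ik}=r_{jk}=0$ confine $z$ to
a line independent of $C$. So $(r_{ki},r_{kj},r_{ij})$ lies in a fixed plane through the origin.
Choose the weights so that $(1/c_{ik},1/c_{jk},-1/c_{ij})$ is outside this plane. Then $g_{ki}=0$,
and $z$ is exact.

\smallskip
\emph{Step 4. Let $z^*$ be exact on $\{v,u,w\}$, let $\{v,u\}$ be double, and let $v\in V_0$. Then
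$z_v^*=s_v$.}

Let $\{v,k\}$ be simple. If $k=w$, the claim follows from \eqref{sv}. Otherwise suppose that
$z_v^*\ne s_v$. Take any complete network on the triple and attach $k$ to $v$ with weight $x>0$. On
the triple put $e=z-z^*$. Balance at $u$ and $w$ reads
\begin{equation}\label{hom}
e_u+W_{uv}\alpha_{vu}e_v+W_{uw}\alpha_{wu}e_w=0,\qquad
e_w+W_{wv}\alpha_{vw}e_v+W_{wu}\alpha_{uw}e_u=0 .
\end{equation}
Since $W_{uw}W_{wu}<1$, we get $e=e_v\hat e$, where $\hat e_v=1$ and $\hat e$ does not depend on $x$.
Moreover $e_v\ne0$. For if $e=0$, balance at $v$ and $k$ makes $z$ exact on $\{v,k\}$, and then
$z_v^*=z_v=s_v$.

Put $p=c_{vu}(1+\alpha_{uv}\hat e_u)$ and $q=c_{vw}(1+\alpha_{wv}\hat e_w)$. Then
$(g_{uv},g_{wv},g_{kv})=e_v(p,q,-p-q)$. With $\sigma_0=\sigma(u,v,w)$, $\sigma_1=\sigma(u,v,k)$ and
$\sigma_2=\sigma(w,v,k)$, formula \eqref{Phi} gives
\[
\frac{\Phi_v}{e_v}=
\frac{\sigma_0(pc_{vw}-qc_{vu})+x(\sigma_1p+\sigma_2q)+(p+q)(\sigma_1c_{vu}+\sigma_2c_{vw})}{x+c_{vu}+c_{vw}} .
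\]
This equals $-(\Phi_u+\Phi_w)/e_v$, which does not depend on $x$. Comparing $x\to0$ with
$x\to\infty$, we obtain
\[
(\sigma_0-\sigma_1+\sigma_2)(pc_{vw}-qc_{vu})=0 .
\]
The first factor is odd. Hence $\alpha_{uv}\hat e_u=\alpha_{wv}\hat e_w$ for all weights on the
triple. Now keep $c_{uw}=1$ and let $c_{vu}\to\infty$, $c_{vw}\to0$. By \eqref{hom},
$\hat e_u\to-1$ and $\hat e_w\to\alpha_{uw}$. Thus $-1=\alpha_{wv}\alpha_{uw}$, a contradiction.

\smallskip
\emph{Step 5. If $V_0\ne\{1,\dots,n\}$, then $\alpha$ is of type I.}

If $V_0$ is empty, take all $s_i=1/2$. Otherwise let $o\notin V_0$. All pairs containing $o$ are
double, so by Step 3 every triple containing $o$ has an exact vector. For distinct $i,k\in V_0$,
Step 4 shows that the exact vector of $\{o,i,k\}$ agrees with $s$ at $i$ and $k$. So $s$ is exact on
$\{i,k\}$, and $s_i=s_k$. Call this common value $s_*$, and put $s_o=1-s_*$ for all $o\notin V_0$.
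If there are two such indices $o,o'$, the exact vector of $\{o,o',i\}$ is $(\frac12,\frac12,\frac12)$,
so $s_*=1/2$ by Step 4. Thus $s$ is exact on all pairs.

\smallskip
\emph{Step 6. If $V_0=\{1,\dots,n\}$ and $\alpha$ is not of type I, then it is of type II or III.}

Call a double pair $\{i,j\}$ \emph{bad} if $s_i+s_j\ne1$. By Step 2 a bad pair $\{i,j\}$ exists. By
Step 4 no triple containing it has an exact vector, so Step 3 gives $\alpha_{ik}=\alpha_{jk}=0$ for
all $k\ne i,j$. Exactness of $s$ on the simple pairs $\{i,k\}$ and $\{j,k\}$ now gives
\[
s_k=1,\qquad \alpha_{ki}=1-s_i,\qquad \alpha_{kj}=1-s_j\qquad(k\ne i,j).
\]
Consequently $\alpha$ vanishes on every simple pair disjoint from $\{i,j\}$.

Every bad pair is consecutive. Otherwise, with $i<j$, choose $i'$ strictly between $i$ and $j$, and
$j'$ outside $[i,j]$. Then $\sigma(i',i,j)=\sigma(j',j,i)=-1$. On the path $i'-i-j-j'$ we have
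$g_{i'i}=g_{j'j}=-g_{ij}$, so $\Phi=2g_{ij}$. Hence $z$ is exact on all three edges. The outer edges
are simple, so $s_i+s_j=z_i+z_j=1$, a contradiction.

If $\{i,j\}$ is the only double pair, $\alpha$ is of type II. Any other double pair $\{k,k'\}$ is
disjoint from $\{i,j\}$ and has $s_k+s_{k'}=2$, so it is bad as well. If there is one, we apply the
above to each double pair. These pairs are then disjoint and consecutive, all entries of $s$ are
$1$, and $\alpha$ vanishes on all simple pairs. This is type III.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge7$, and let $\alpha$ be any array as in \eqref{prec}. If $\alpha$ is of type I, II or III,
then Property A holds. Otherwise Property B holds.
\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{suff}. In the other case, Lemma \ref{rigid} gives complete
networks $C_1,C_2$ on disjoint sets $V_1,V_2$ with $\ell_1=\ell(C_1)<\ell_2=\ell(C_2)$. Let
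$m_1,m_2>0$ be their values of $m$. Extend $C_1$ and $C_2$ by zeros to order $n$, and obtain
$C^\tau$ by adding $\tau>0$ to every off-diagonal entry of $C_1+C_2$.

Let $\tau\downarrow0$. By compactness and uniqueness, the balanced vector of $C^\tau$ converges on
$V_j$ to that of $C_j$. The rows of $F$ outside $V_1\cup V_2$ are $O(\tau)$. Therefore
\[
\ell(C^\tau)\longrightarrow\frac{m_1\ell_1+m_2\ell_2}{m_1+m_2}\in(\ell_1,\ell_2).
\]
So there is $\delta>0$ with $\ell_1+2\delta\le\ell(C^\tau)\le\ell_2-2\delta$ for all small $\tau$.
Also $\hat C^\tau\ge\kappa_\tau\hat C_j$ on $V_j$, $j=1,2$, with numbers $\kappa_\tau\le1$ that tend
to $1$.

Put $J_0=\hat C^\tau$ and $A=I-(1-\varepsilon)J_0$. Apply Lemma \ref{link} to $C_1$ and $C_2$ with
$\kappa=(1-\varepsilon)\kappa_\tau$. We can fix $\tau$ so small that $PA$ has the bounds
$(\ell_1,\delta^2/4)$ and $(\ell_2,\delta^2/4)$ for all small $\varepsilon$. Applied to $C^\tau$ with
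$\kappa=1-\varepsilon$, the same lemma gives a bound $(\ell(C^\tau),\eta_0)$ with
$\eta_0=O(\varepsilon)$. Lemma \ref{neg}(ii) now yields $\gap(PA)=O(\varepsilon)$, and Lemma
\ref{known} yields $\gap(PA)\ge\varepsilon$.
\end{proof}

Thus, for every array outside the three families, $\gap(PA)/\gap(A)$ can be arbitrarily small. This
is so even if $\alpha$ has a single nonzero entry and that entry is very small. The comparison
theorems of \cite{WS09,SHB11,So20} therefore do not extend to optimal parameters, even up to a
constant factor in the gap.

\subsection{Lower and upper triangular preconditioners}

\begin{corollary}\label{tri}
Let $n\ge7$.
\begin{itemize}
\item[(i)] A lower triangular $\alpha$ has Property A if $\alpha_{21}=\dots=\alpha_{n1}$ and all other
entries vanish. Otherwise it has Property B.
\item[(ii)] An upper triangular $\alpha$ has Property A if $\alpha_{1n}=\dots=\alpha_{n-1,n}$ and all
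other entries vanish. Otherwise it has Property B.
\end{itemize}
\end{corollary}

\begin{proof}
A triangular array has no double pair, so only type I has to be considered. In case (i), the
equations $\alpha_{1j}s_1=1-s_j$ give $s_j=1$ for $j\ge2$. The remaining equations then read
$\alpha_{ij}=1-s_j$ for $i\ge2$, which is the stated form. Case (ii) is symmetric.
\end{proof}

The two exceptions are $Q_6$ with $r=2$ and $Q_{15}$ with $r=n$ in \cite{So20}, taken with equal
parameters. They include the first-column preconditioner of Milaszewicz \cite{Mi87}. Its
parametrized version \cite{HNT03} has Property B as soon as two parameters differ. Property B also
holds, for all nonzero choices of $\alpha$, for the superdiagonal preconditioners
\cite{GJS91,KKNU97}, the one-entry corner preconditioners \cite{EMT01}, and $Q=tL$ and $Q=tU$.

\subsection{Combination preconditioners}

\begin{corollary}\label{comb}
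Let $n\ge7$, and let all $\alpha_{ij}\in\{0,1\}$. Property A holds if the off-diagonal positions of
the ones form one of the following sets, and Property B holds otherwise:
\begin{itemize}
\item[(i)] no position, or all positions;
\item[(ii)] all of column $r$ and any part of row $r$, for some $r$;
\item[(iii)] the two positions of a consecutive pair, together with all of one or both of its columns;
\item[(iv)] the positions of some disjoint consecutive pairs.
\end{itemize}
\end{corollary}

\begin{proof}
Types II and III give (iii) and (iv). Let $\alpha$ be of type I with some $\alpha_{ij}=0$, $i\ne j$.
Then $s_j=1$ and $s_k=1-\alpha_{jk}\in\{0,1\}$ for all $k\ne j$. If all $s_k=1$, then $\alpha=0$. If
$s_r=0$, all other entries of $s$ equal $1$, and the defining equations are equivalent to (ii). The
array of all ones is of type I with $s_i=1/2$.
\end{proof}

Among the combination preconditioners $Q_{21},\dots,Q_{34}$ of \cite{So20}, with $q_{ij}=-a_{ij}$ in
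all their positions, exactly $Q_{29}$, $Q_{30}$, $Q_{33}$ and $Q_{34}$ have Property A.

\subsection{Five-point matrices}

The matrices in the proof of Theorem \ref{main} contain two weakly coupled blocks. The loss also
occurs without weak coupling. Consider the operator $-\partial_x(a\,\partial_x)-\partial_y(b\,\partial_y)$
on the unit square with Dirichlet conditions, where $a$ and $b$ are positive and continuous on the
closed square. Take the uniform mesh of width $h$ and number its interior points from west to east
within each row, taking the rows from south to north.

Let $k_{uv}$ be the value of $a$ at the midpoint of a horizontal edge $uv$, and that of $b$ for a
vertical edge. Let $d_u$ be the sum of $k_{uv}$ over the four edges at $u$. The scaled five-point
matrix is $A_h=I-J$ with $J_{uv}=k_{uv}/\sqrt{d_ud_v}$. If $\psi_u=\phi_u/\sqrt{d_u}$ is extended by
zero to the boundary, then
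\begin{equation}\label{energy}
\phi^TA_h\phi=\sum_{\text{edges }uv}k_{uv}(\psi_u-\psi_v)^2 .
\end{equation}
Comparison of Rayleigh quotients with the discrete Laplacian gives $1-\mu(A_h)=\Theta(h^2)$. The same
holds for the principal submatrix on the grid points of a fixed subsquare. By Lemma \ref{kahan},
the SOR method for $A_h$ attains a gap of order at least $h$.

Let $\alpha_{uv}$ be $\alpha_E$, $\alpha_W$, $\alpha_N$ or $\alpha_S$ when $v$ is the east, west, north
or south neighbour of $u$, where these four numbers in $[0,1]$ do not depend on $h$. This includes
$Q=tL+t'U$, and also $P=I+S$, for which $\alpha_E=1$ and the other three numbers vanish.

\begin{theorem}\label{pde}
As $h\to0$, the following hold.
\begin{itemize}
\item[(i)] If $(\alpha_E,\alpha_N)\ne(\alpha_W,\alpha_S)$ and $a/b$ is not constant, then
$\gap(PA_h)=\Theta(h^2)$.
\item[(ii)] If $Q=tL+t'U$ with $0\le t'<t\le1$, then
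$1-\inf_\omega\rho(\LL_{\omega,\omega}(PA_h))=\Theta(h^2)$ for all coefficients $a,b$, in particular
for the Poisson equation.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{known}, combined in (ii) with the Stein--Rosenberg theorem
at $\omega=1$. We prove the upper bounds.

Fix an interior point, and let $p=a/(2a+2b)$ and $q=\frac12-p$ at that point. Let $W^0$ be the
transition matrix on the infinite grid with weight $p$ for each horizontal neighbour and $q$ for each
vertical neighbour. Form $X^0$ from $W^0$ as $X$ is formed from $W$. Listing the moves of one and two
steps gives
\[
\sum_{w<u}X^0_{uw}=\tfrac12-\tfrac12\alpha_Wp-\alpha_Sq^2+\alpha_Epq,\qquad
\sum_{w>u}X^0_{uw}=\tfrac12-\tfrac12\alpha_Ep-\alpha_Nq^2+\alpha_Wpq .
\]
Their sum is $m^0=1-(\alpha_E+\alpha_W)p^2-(\alpha_N+\alpha_S)q^2\ge1/2$, and the share of the first is
\begin{equation}\label{ell0}
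\ell^0(p)=\frac12+\frac{(\alpha_E-\alpha_W)(\frac14-q^2)+(\alpha_N-\alpha_S)q^2}{2m^0} .
\end{equation}
We claim that, for every $\Delta>0$ and all small $h$, the matrix $PA_h$ has a bound $(\ell,\eta)$
with $|\ell-\ell^0(p)|\le\Delta$ and $\eta=O(h^2)$.

Let $V$ be the set of grid points in a small fixed square around the chosen point. Let $\kappa$ and
$\phi\gg0$ be the Perron root and the unit Perron vector of the restriction of $J$ to $V$. Then
$1-\kappa=O(h^2)$. The network $c_{uv}=\phi_uJ_{uv}\phi_v/\kappa$ has $\pi_u=\phi_u^2$ and
$\sum_u\pi_u=1$, and $J=\kappa\hat C$ on $V$. Extend $\phi$ and the rows of $W$ by zero outside $V$.
By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
\sum_{u\in V}\pi_u\sum_v\Big|W_{uv}-\frac{k_{uv}}{d_u}\Big|
=\sum_{u\in V}\sum_vk_{uv}\psi_u\Big|\frac{\psi_v}\kappa-\psi_u\Big|\le\sqrt{2(1-\kappa)}+1-\kappa .
\]
Since $a$ and $b$ are continuous, the number
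\[
e=\sum_{u\in V}\pi_u\sum_v|W_{uv}-W^0_{uv}|
\]
can be made arbitrarily small by choosing first the square and then $h$ small.

Put $\bar\alpha=(\alpha_E+\alpha_W)p+(\alpha_N+\alpha_S)q$ and $z^0=1/(1+\bar\alpha)$. In both parts
of the theorem $\bar\alpha<1$. Let $z$ be balanced and $Z=\sum_u\pi_u|z_u-z^0|$. By \eqref{bal},
\[
z_v-z^0=-\sum_uW_{vu}\alpha_{uv}(z_u-z^0)-z^0\sum_u(W_{vu}-W^0_{vu})\alpha_{uv} .
\]
Using $\pi_vW_{vu}=\pi_uW_{uv}$, we get
\[
Z\le\sum_u\pi_u|z_u-z^0|\sum_vW_{uv}\alpha_{uv}+e\le\bar\alpha Z+2e .
\]
Replacing $W$ by $W^0$ in the definition of $X$, first in the second step and then in the first, gives
$\sum_u\pi_u\sum_w|X_{uw}-X^0_{uw}|\le2e$. Hence $m$ and $m\ell$ differ from $z^0m^0$ and
$z^0m^0\ell^0(p)$ by at most $Z+2e\le4e/(1-\bar\alpha)$. Since $z^0m^0\ge1/4$, Lemma \ref{link}
proves the claim.

(i) The functions $1,p^2,q^2$ of $p$ are linearly independent. If the numerator in \eqref{ell0} were
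identically $c\,m^0$, we would have $c=(\alpha_E-\alpha_W)/4$ and $c(\alpha_E+\alpha_W)=0$. This gives
$c=0$, and then $\alpha_E=\alpha_W$ and $\alpha_N=\alpha_S$, which is excluded. So $\ell^0$ is a
nonconstant rational function. The values of $p$ fill a nondegenerate interval, so two interior
points have different values of $\ell^0$. Apply the claim at both points and use Lemma \ref{neg}(i).

(ii) The numerator in \eqref{ell0} equals $(t'-t)/4<0$. Apply the claim at any interior point and use
Lemma \ref{neg}(iii).
\end{proof}

\section{Conclusions}\label{se4}

We have compared the AOR method with its preconditioned form when both use optimal parameters. For
Stieltjes matrices of order $n\ge7$ and fixed arrays $0\le\alpha_{ij}\le1$, the worst-case gap has
either the order $\sqrt{1-\mu(A)}$ or the order $1-\mu(A)$, and Definition \ref{types} decides which.

The proofs also explain the loss. A slowly converging part of the system can be accelerated only by a
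parameter $\gamma$ close to $1/\ell$, where $\ell$ is the share of its couplings that lie below the
diagonal. For a symmetric matrix this share is $1/2$ in every part. Most preconditioners can make it
differ from one part to another, and then no single $\gamma$ suits all of them.

We have not classified the orders $n\le6$, and the constant in Property A is not optimized. The
classification does not cover rules that choose $\alpha$ from the entries of $A$, such as $Q_{18}$
in \cite{So20}. For the Poisson equation, Theorem \ref{pde}(ii) concerns the SOR method only. It
remains open whether the AOR method with $\gamma>2$ recovers a gap of order $h$ in that case.

\end{document}
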